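\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Ee}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eu}{\mathrm e}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\maxdeg}{maxdeg}
\title{Self-calibrated turnover in estimated networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The number of links that differ between two estimated networks mixes structural change with classification error. For sparse networks on \(p\) nodes, the correction of Amed and Banerjee is consistent when the false-positive probability \(q\) is calibrated externally to within \(o(p^{-1})\). We show that the estimated networks can supply this calibration themselves. If latent degrees are at most a fixed \(\Delta\) and sensitivity is estimated consistently, turnover can be estimated to within \(o(p)\), without validation data for \(q\) or replicates, whenever \(q=o(p^{-\Delta/(\Delta+1)})\). This threshold is sharp. More generally, we determine the minimax error for every degree bound and every calibration accuracy, with constants free of \(\Delta\), and attain it without knowing \(\Delta\). This gives necessary and sufficient conditions for consistency. The threshold is unchanged when the network has hubs and errors are dependent across periods, provided that each node gains at most \(\Delta\) links and the error rates on true links are calibrated.
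\end{abstract}

\section{Introduction}

A common way to measure change in an economic network is to estimate the network in two periods and count the links present in only one of them. In a sparse network this count can be dominated by error. There are about \(p^2/2\) unlinked pairs among \(p\) nodes, and a false selection of any of them can look like a link that has formed or dissolved.

\citet{amed2026} give an unbiased correction for known sensitivity \(s\) and false-positive probability \(q\). They prove that its plug-in version has error \(o_{\Pp}(p)\) on networks with \(O(p)\) links if errors are independent, \(q\to0\), \(s-q\) is bounded away from zero, \(\widehat s-s=o_{\Pp}(1)\) and \(\widehat q-q=o_{\Pp}(p^{-1})\). The last condition is the demanding one, and they look to validation data or replicated measurements to meet it. Their bias calculation shows that their estimator needs this accuracy. It leaves open what other estimators can do without outside information on \(q\).

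Work on unknown error rates has largely relied on repeated observation. \citet{chang2022} prove that subgraph densities of an unrestricted graph cannot be estimated from one noisy copy when the rates are unknown. They use two replicates of the same graph when one rate is known, and three otherwise. \citet{macdonald2026} replace replicates by a hidden Markov model, which requires three snapshots, or five for comparing two dates. Our analysis is closer to the detection of planted subgraphs. \citet{wee2025} show that a matching planted in an Erd\H os--R\'enyi graph can be detected, against a null of equal density, up to edge probabilities of order \(p^{-1/2}\), and that the signed count of two-stars is optimal. \citet{addario2026} obtain this threshold for perfect matchings and spanning trees; for perfect matchings it is implicit in \citet{janson1994}. The exponent \(1/2\) in our case \(\Delta=1\) is the estimation counterpart of these results. Signed stars of higher order are used for detection by \citet{yu2024}.

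We keep to two snapshots and use no model of how the graph evolves. A graph with maximum degree \(\Delta\) contains no star with \(k=\Delta+1\) edges, while independent false positives create stars of every size. We estimate \(q\) by the largest noise level that can be removed without making an estimated star count negative. This is analogous to the estimator of a common variance in a normal mixture due to \citet{lindsay1989}, whose optimality was proved by \citet{wu2020}.

Our main result is the minimax error. Suppose that calibration places \(q\) in \([q_0-\delta,q_0]\) and \(s\) in \([s_0,s_0+h]\). Theorem~\ref{thm:minimax} shows that the best attainable error, divided by \(p\), is of order
\[
\sqrt{q_0}+\sqrt{\frac{1-s_0}{p}}+h+\min\Bigl\{1,\ p\delta,\ \sqrt{k\,q_0\,p^{1-1/k}}\Bigr\},
\]
unless that error is already bounded by a constant number of links. The constants do not depend on \(\Delta\), so the result includes graphs with no degree restriction. For those graphs it proves that the calibration conditions of \citet{amed2026} are necessary for every estimator. For fixed \(\Delta\), the condition on \(\delta\) can be dropped exactly when \(q_0=o(p^{-\Delta/(\Delta+1)})\). This range contains the critical scale \(q\asymp p^{-1}\) and allows false links to outnumber true ones by a power of \(p\). The lower bound uses a random graph of bounded degree that extends the measure of \citet{shearer1985}.

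Theorem~\ref{thm:hubs} then moves the degree bound from the network to its changes and removes independence across periods. Neither \(q\) nor the persistence of false positives has to be known.

\section{Observed degrees and latent turnover}

Let \(G_t=(V,E_t)\), \(t=1,2\), be fixed graphs on \(p\ge2\) nodes, and put \(n=p-1\) and \(m=\binom p2\). For a pair of nodes \(e\), write \(A_{te}\) for its latent state and \(Y_{te}\) for its estimated state. The target is \(T=\sum_e|A_{1e}-A_{2e}|\). Put \(L=|E_1|+|E_2|\) and \(\widehat M_t=\sum_eY_{te}\). As in \citet{amed2026},
\begin{equation}\label{eq:model}
\Pp(Y_{te}=1)=q+dA_{te},\qquad d=s-q>0.
\end{equation}
All the \(Y_{te}\) are independent until Section~\ref{sec:hubs}. The graphs and the rates may depend on \(p\).

Let \(\cN_i\) be the set of the \(n\) pairs containing node \(i\). Write \(\sigma_j(x_S)\) for the \(j\)th elementary symmetric polynomial in \((x_e)_{e\in S}\), with \(\sigma_0=1\). Define
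\begin{equation}\label{eq:qhat}
f_j(x)=\sum_{i\in V}\sigma_j\bigl((Y_{1e}-x)_{e\in\cN_i}\bigr),
\qquad
\widehat q_k=\max\{x:\ f_1(x)\ge0,\dots,f_k(x)\ge0\}.
\end{equation}
The set in \eqref{eq:qhat} is closed, contains \(0\), and is bounded above by \(\widehat M_1/m\). Hence \(\widehat q_k\in[0,1]\) is well defined and is nonincreasing in \(k\). It depends only on the observed degrees in the first period. A node of latent degree \(b\) contributes \(d^j\binom bj\) to \(\Ee f_j(q)\), so this expectation is nonnegative and vanishes when \(j>\maxdeg(G_1)\).

We use two elementary facts. First, if \(|S|=n\ge j\), expanding the products gives
\begin{equation}\label{eq:shift}
\sigma_j\bigl((x_e+u)_{e\in S}\bigr)=\sum_{l=0}^j\binom{n-j+l}{l}u^l\sigma_{j-l}(x_S).
\end{equation}
Second, if the \(X_e\) are independent with means \(\nu_e\), then
\begin{equation}\label{eq:var}
\Var\sum_i\sigma_j(X_{\cN_i})
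\le2\sum_i\ \sum_{\substack{S\subseteq\cN_i\\1\le|S|\le j}}
\sigma_{j-|S|}(\nu_{\cN_i\setminus S})^2\prod_{e\in S}\Var X_e.
\end{equation}
Indeed, the products \(\prod_{e\in S}(X_e-\nu_e)\) are orthogonal, and a nonempty \(S\) lies in at most two of the sets \(\cN_i\). The same bound holds for a subset of the nodes and for subsets of the \(\cN_i\). Throughout, let
\[
\eta_k=k\,p^{-1/k}.
\]

\begin{proposition}\label{prop:q}
Let \(2\le k\le n\) and \(\maxdeg(G_1)<k\). For \(0<\tau\le1\),
\[
\Pp\bigl(n|\widehat q_k-q|>\tau\bigr)\le\left\{\frac{70\,\eta_k(nq+\tau)}{\tau^2}\right\}^k.
\]
\end{proposition}

\begin{proof}
Put \(u=\tau/n\), \(\kappa=1+q/u\) and \(\mu_e=u+dA_{1e}\). For \(1\le j\le k\),
\begin{equation}\label{eq:signal}
F_j:=\Ee f_j(q-u)=\sum_i\sigma_j(\mu_{\cN_i})\ge p\binom nju^j\ge p(\tau/j)^j\ge p(\tau/k)^k=(\tau/\eta_k)^k.
\end{equation}
Let \(x\in\{q-u,q\}\). The variable \(Y_{1e}-x\) has mean in \([0,\mu_e]\) and variance at most \(q+dA_{1e}\le\kappa\mu_e\). Since \(\sum_{e\in\cN_i}\mu_e\le k\), every elementary symmetric polynomial in a subset of \(\mu_{\cN_i}\) is at most \(\prod_{e\in\cN_i}(1+\mu_e)\le\eu^k\). Apply this bound to one factor of the square in \eqref{eq:var}, and use
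\[
\sum_{S\subseteq\cN_i,\,|S|=l}\sigma_{j-l}(\mu_{\cN_i\setminus S})\prod_{e\in S}\mu_e=\binom jl\sigma_j(\mu_{\cN_i}).
\]
Together with \eqref{eq:signal}, this gives
\[
\Var f_j(x)\le2\eu^k(1+\kappa)^jF_j\le\gamma F_j^2,
\qquad \gamma=2(2\eu\kappa\eta_k/\tau)^k.
\]
Also \(\Ee f_k(q)=0\). By Chebyshev's inequality, the event
\begin{equation}\label{eq:good}
f_j(q-u)\ge F_j/2\quad(1\le j\le k),\qquad f_k(q)<2^{-k-1}F_k
\end{equation}
fails with probability at most \((4k+4^{k+1})\gamma\le10(8\eu\kappa\eta_k/\tau)^k\le(70\kappa\eta_k/\tau)^k\), which is the stated bound.

On \eqref{eq:good} we have \(\widehat q_k\ge q-u\). Suppose that \(w=\widehat q_k-q\ge u\). By \eqref{eq:shift} and the definition of \(\widehat q_k\), the map \(z\mapsto f_k(\widehat q_k-z)\) is a polynomial of degree \(k\) with nonnegative coefficients. Since \(w+u\le2w\), it follows that \(f_k(q-u)\le2^kf_k(q)<F_k/2\). This contradicts \eqref{eq:good}, so \(|\widehat q_k-q|\le u\).
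\end{proof}

For working rates \(s'>q'\), put \(Z'_{te}=(Y_{te}-q')/(s'-q')\). The correction of \citet{amed2026} is
\[
\widetilde T(s',q')=\sum_e\bigl(Z'_{1e}+Z'_{2e}-2Z'_{1e}Z'_{2e}\bigr).
\]
The next proposition is a quantitative form of their consistency argument. It holds for all working rates at once, so these may be computed from the same data.

\begin{proposition}\label{prop:plug}
Suppose that \(L\le Bp\) and \(d\ge\epsilon\), and let \(0<\alpha<1\). There is \(C=C(\alpha,\epsilon,B)\) such that, with probability at least \(1-\alpha\), all \(s',q'\in[0,1]\) with \(s'-q'\ge\epsilon/2\) satisfy
\[
|\widetilde T(s',q')-T|\le C\bigl\{p\sqrt q+\sqrt{p(1-s)}+p|s'-s|+p^2|q'-q|\bigr\}.
\]
\end{proposition}

\begin{proof}
Let \(Z_{te}=(Y_{te}-q)/d\), which has mean \(A_{te}\) and variance \(v_{te}\le1/(4\epsilon^2)\). Then \(U=\widetilde T(s,q)\) has mean \(T\), and \(\widetilde L=\sum_{t,e}Z_{te}\) has mean \(L\). The \(e\)th summand of \(U\) has variance \(v_{1e}+v_{2e}+4v_{1e}v_{2e}\), and \(\sum_{t,e}v_{te}\le\{2mq+L(1-s)\}/\epsilon^2\). With probability at least \(1-\alpha\), therefore,
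\[
|U-T|+|\widetilde L-L|\le C\bigl\{p\sqrt q+\sqrt{p(1-s)}\bigr\},
\]
and in particular \(|U|+|\widetilde L|\le C'p\). Write \(Z'_{te}=a+bZ_{te}\), where \(a=(q-q')/(s'-q')\) and \(b=d/(s'-q')\). Expansion gives the identity
\[
\widetilde T(s',q')=b^2U+b(1-b-2a)\widetilde L+2ma(1-a).
\]
The result follows from \(|a|\le2|q'-q|/\epsilon\) and \(|b-1|\le2(|s'-s|+|q'-q|)/\epsilon\).
\end{proof}

\begin{corollary}\label{cor:free}
Fix \(\Delta\ge1\). Suppose that \(L=O(p)\), \(d\ge\epsilon>0\), \(\maxdeg(G_1)\le\Delta\) and \(q=o(p^{-\Delta/(\Delta+1)})\). If \(\widehat s\in[0,1]\) and \(\widehat s-s=o_{\Pp}(1)\), then \(\widetilde T(\widehat s,\widehat q_{\Delta+1})-T=o_{\Pp}(p)\).
\end{corollary}

\begin{proof}
With \(k=\Delta+1\) we have \(\eta_k(nq+1)\to0\). Proposition~\ref{prop:q} gives \(\widehat q_k-q=o_{\Pp}(p^{-1})\), and Proposition~\ref{prop:plug} applies.
\end{proof}

Here and below, a ratio may be given any value when its denominator vanishes. The only external input in Corollary~\ref{cor:free} is a consistent estimate of sensitivity, with no rate required. If \(s\to1\), one can take \(\widehat s=1\).

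\section{Calibration, degree bounds and minimax error}

To show that the threshold in Corollary~\ref{cor:free} is sharp, we need true links that imitate false ones. An Erd\H os--R\'enyi graph would do so exactly, but it violates the degree bound. We construct a random graph that obeys the bound and contains every admissible edge set with the Erd\H os--R\'enyi probability. Graphs are identified with their edge sets, \(1\le\Delta\le p-1\), and \(k=\Delta+1\).

\begin{proposition}\label{prop:prior}
For \(0<\theta\le1/(8p)\) there is a probability law \(\pi_\theta\) on graphs with maximum degree at most \(\Delta\) such that, for every set of pairs \(H\),
\begin{equation}\label{eq:prior}
\pi_\theta(G\supseteq H)=\theta^{|H|}\one\{\maxdeg(H)\le\Delta\}.
\end{equation}
\end{proposition}

\begin{proof}
For a set of pairs \(F\) and a vector \(b\) of nonnegative integers indexed by \(V\), let
\[
W(F,b)=\sum_{H\subseteq F:\ \deg_H\le b}(-\theta)^{|H|}.
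\]
By M\"obius inversion, \eqref{eq:prior} defines a signed measure of total mass one. Its mass at \(G\) is zero if \(\maxdeg(G)>\Delta\), and is \(\theta^{|G|}W(G^c,\Delta-\deg_G)\) otherwise. It suffices to show that \(W\) is positive. We have \(W(\emptyset,b)=1\), and we prove by induction on \(|F|\) that, for all \(b\) and all \(e\in F\),
\begin{equation}\label{eq:induct}
0<(1-2\theta)W(F-e,b)\le W(F,b)\le W(F-e,b).
\end{equation}
Let \(e=\{i,j\}\). If \(b_i=0\) or \(b_j=0\), then \(W(F,b)=W(F-e,b)\). Otherwise
\[
W(F,b)=W(F-e,b)-\theta W(F-e,b'),
\]
where \(b'\) is obtained by lowering \(b_i\) and \(b_j\) by one. Let \(F_0\) consist of the pairs in \(F\) that avoid \(i\) and \(j\). It is obtained from \(F-e\) by fewer than \(2p\) deletions. Applying the induction hypothesis to each deletion gives
\[
0<W(F-e,b')\le W(F_0,b')=W(F_0,b)\le(1-2\theta)^{-2p}W(F-e,b)\le2W(F-e,b),
\]
because \((1-2\theta)^{2p}\ge1-4p\theta\ge1/2\). This proves \eqref{eq:induct}.
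\end{proof}

For \(\Delta=1\), \(\pi_\theta\) is the measure of \citet{shearer1985} for the line graph of the complete graph. The induction is of the kind used for the Lov\'asz local lemma \citep{scott2005}. We next show that noise hides the missing stars, using the orthogonal expansion in signed subgraph counts \citep{janson1994}.

\begin{proposition}\label{prop:chi}
Let \(P\) be the law of one snapshot generated by \eqref{eq:model} from \(G\sim\pi_\theta\). Let \(Q\) be the law of independent Bernoulli indicators with mean \(q'=q+d\theta\in(0,1)\). If
\[
\frac{4p\theta^2}{q'(1-q')}\le10^{-4}\eta_k,
\]
then \(\chi^2(P\|Q)\le1/100\).
\end{proposition}

\begin{proof}
Parseval's identity under \(Q\) gives
\begin{equation}\label{eq:parseval}
\chi^2(P\|Q)=\sum_{H\ne\emptyset}\frac{\{\Ee_P\prod_{e\in H}(Y_e-q')\}^2}{\{q'(1-q')\}^{|H|}}.
\end{equation}
Conditioning on \(G\) and using \eqref{eq:prior},
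\[
\Ee_P\prod_{e\in H}(Y_e-q')=d^{|H|}\,\Ee\prod_{e\in H}(A_e-\theta)
=(d\theta)^{|H|}\sum_{J\subseteq H}(-1)^{|H\setminus J|}\one\{\maxdeg(J)\le\Delta\}.
\]
The last sum is at most \(2^{|H|}\) in absolute value. It vanishes if \(H\) has an edge whose endpoints both have degree at most \(\Delta\) in \(H\), since adding that edge to \(J\) or removing it changes the sign and preserves the indicator.

For \(S\subseteq V\), let \(\mathcal H(S)\) consist of the sets \(H\) in which every edge meets \(S\) and every node of \(S\) has degree at least \(k\). With \(\gamma=4\theta^2/\{q'(1-q')\}\), we have shown that
\[
\chi^2(P\|Q)\le\sum_{S\ne\emptyset}\ \sum_{H\in\mathcal H(S)}\gamma^{|H|}.
\]
Let \(|S|=l\) and \(z\ge1\). For \(H\in\mathcal H(S)\) we have \(\prod_{i\in S}z^{\deg_H(i)-k}\ge1\). Inserting this factor and summing over all sets of pairs that meet \(S\) gives
\[
\sum_{H\in\mathcal H(S)}\gamma^{|H|}\le z^{-kl}(1+\gamma z)^{l(p-l)}(1+\gamma z^2)^{\binom l2}
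\le\bigl\{z^{-k}\exp(p\gamma z+l\gamma z^2/2)\bigr\}^l.
\]
Put \(K=10^4\) and \(y=k/(p\gamma)\), so that \(y\ge Kp^{1/k}\) by hypothesis. Choose \(z=\min\{y,\sqrt{yp/l}\}\ge1\). Then \(p\gamma z\le k\) and \(l\gamma z^2\le k\). Since \(k\ge2\),
\[
\frac pl\,z^{-k}\le\max\bigl\{py^{-k},\ (l/p)^{k/2-1}y^{-k/2}\bigr\}\le K^{-k/2}.
\]
There are at most \((\eu p/l)^l\) sets \(S\) of size \(l\). Hence
\[
\chi^2(P\|Q)\le\sum_{l\ge1}\bigl\{\eu(\eu^3/K)^{k/2}\bigr\}^l\le\sum_{l\ge1}(\eu^4/K)^l<\frac1{100}.\qedhere
\]
\end{proof}

We can now state the main result. Fix \(0<\epsilon<1\) and \(B\ge1\). Let \(0\le\delta\le q_0\), \(0\le h\le1-s_0\) and \(s_0-q_0\ge\epsilon\). Let \(\Theta\) be the set of all \((G_1,G_2,s,q)\) with
\[
L\le Bp,\qquad \maxdeg(G_t)\le\Delta\ \ (t=1,2),\qquad q_0-\delta\le q\le q_0,\qquad s_0\le s\le s_0+h.
\]
The case \(\delta=q_0\) means that only an upper bound on \(q\) is known, and \(\Delta=p-1\) means that degrees are unrestricted. Put
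\[
\psi=\min\bigl\{1,\ p\delta,\ \sqrt{pq_0\eta_k}\bigr\},
\qquad
\rho=\sqrt{q_0}+\sqrt{(1-s_0)/p}+h+\psi.
\]

\begin{theorem}\label{thm:minimax}
\textup{(a)} For each \(0<\alpha<1\) there are a constant \(C=C(\alpha,\epsilon,B)\) and an estimator \(T^*\), neither depending on \(\Delta\), such that
\[
\sup_\Theta\Pp\bigl(|T^*-T|>Cp\rho\bigr)\le\alpha.
\]
\textup{(b)} There are \(c_0,C_0>0\), depending only on \(\epsilon\), such that if \(p\rho\ge C_0\), every estimator \(\check T\) satisfies
\[
\sup_\Theta\Pp\bigl(|\check T-T|\ge c_0p\rho\bigr)\ge1/3.
\]
\end{theorem}

\begin{proof}
(a) Choose \(K>140\) with \(\sum_{j\ge2}(140/K)^j\le\alpha/2\), and put
\[
\tau_j=K\bigl(\sqrt{pq_0\eta_j}+\eta_j\bigr),\qquad \mathcal J=\{j\ge2:\tau_j\le1\}.
\]
Every \(j\in\mathcal J\) has \(j^j<p\), and so \(j\le n\). Let \(\bar q\) be the point of \([q_0-\delta,q_0]\) nearest to \(\min_{j\in\mathcal J}(\widehat q_j+\tau_j/n)\), with \(\bar q=q_0\) if \(\mathcal J\) is empty. Let \(T^*\) be the point of \([0,Bp]\) nearest to \(\widetilde T(s_0,\bar q)\).

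We have \(\eta_j(nq+\tau_j)/\tau_j^2\le2/K\). By Proposition~\ref{prop:q}, with probability at least \(1-\alpha/2\), the bound \(n|\widehat q_j-q|\le\tau_j\) holds for all \(j\in\mathcal J\) with \(j\ge k\). Work on this event, and suppose first that \(k\in\mathcal J\). The terms of the minimum with \(j\ge k\) are at least \(q\). Those with \(j<k\) are at least \(\widehat q_k\ge q-\tau_k/n\), by monotonicity. The term \(j=k\) is at most \(q+2\tau_k/n\). Thus \(n|\bar q-q|\le2\tau_k\). If instead \(k\notin\mathcal J\), then \(\tau_k>1\). In both cases
\[
\min\{1,n|\bar q-q|\}\le\min\{1,p\delta,2\tau_k\}\le4K\psi.
\]
For the last inequality, note that \(\tau_k\le2K\sqrt{pq_0\eta_k}\) if \(\eta_k\le pq_0\), and that \(p\delta\le pq_0\le\sqrt{pq_0\eta_k}\) otherwise. Part (a) follows from Proposition~\ref{prop:plug} at level \(\alpha/2\) and the bound \(|T^*-T|\le Bp\).

(b) Let \(\xi\in[\rho/4,1]\) be the largest of the four terms of \(\rho\). Put \(c=\sqrt\epsilon/200\) and \(C_0=1280/c\), so that \(cp\xi\ge320\). In each case we give a null point of \(\Theta\) with \(T=0\), and an alternative with admissible rates under which \(G_1,G_2\) are independent and identically distributed. They will have two properties:
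\begin{itemize}
\item[(i)] the \(\chi^2\) divergence of the alternative from the null, for one snapshot, is at most \(1/100\);
\item[(ii)] with probability at least \(4/5\), the alternative lies in \(\Theta\) and has \(T\ge cp\xi/6\).
\end{itemize}
By (i), the laws of the two snapshots together are within \(1/10\) in total variation. Let \(x=cp\xi/12\) and \(R=\sup_\Theta\Pp(|\check T-T|\ge x)\). The event \(\{\check T\ge x\}\) has probability at most \(R\) under the null and, by (ii), at least \(4/5-R\) under the alternative. Hence \(R\ge7/20\), which proves (b) with \(c_0=c/48\).

\emph{The terms \(\psi\) and \(\sqrt{q_0}\).} The null has two empty graphs and rates \((s_0,q_0)\). The alternative has \(G_t\sim\pi_\theta\), with \(\theta=c\xi/p\), and sensitivity \(s_0\). Note that \(m\theta\ge cp\xi/4\ge80\). By \eqref{eq:prior}, distinct edge indicators have nonpositive covariance, so \(L\) has mean \(2m\theta\) and variance at most \(2m\theta\). Also \(\Ee|E_1\cap E_2|=m\theta^2\). With probability at least \(1-8/(m\theta)-4\theta\ge4/5\), we therefore have \(|L-2m\theta|\le m\theta/2\) and \(|E_1\cap E_2|\le m\theta/4\). Then \(L\le p\) and \(T=L-2|E_1\cap E_2|\ge m\theta\), which gives (ii).

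If \(\xi=\psi\), give the alternative the rate \(q=q_0-\theta(s_0-q_0)/(1-\theta)\). It is admissible because \(0\le q_0-q\le2\theta\le\delta\), and it satisfies \(q+(s_0-q)\theta=q_0\). Since \(1-q_0\ge\epsilon\) and \(p\theta^2\le c^2q_0\eta_k\), Proposition~\ref{prop:chi} gives (i).

If \(\xi=\sqrt{q_0}\), take \(q=q_0\). By \eqref{eq:prior}, \(0\le\Ee\prod_{e\in H}(Y_e-q_0)\le\theta^{|H|}\). The identity \eqref{eq:parseval}, with \(q_0\) in place of \(q'\), bounds the divergence by \(\{1+\theta^2/(\epsilon q_0)\}^m-1\le\exp(c^2/\epsilon)-1\). This gives (i).

\emph{The terms \(h\) and \(\sqrt{(1-s_0)/p}\).} Fix a matching \(M\) with \(\lfloor p/2\rfloor\) edges. The null has \(G_1=G_2=M\) and rates \((s_0,q_0)\). The alternative has \(q=q_0\) and deletes each edge of \(M\) with probability \(w=c\xi\), independently across edges and periods. Then \(L\le p\), and \(T\) is binomial with mean \(2w(1-w)\lfloor p/2\rfloor\ge pw/3\ge20\). Chebyshev's inequality gives (ii).

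If \(\xi=h\), take \(s=s_0+w(s_0-q_0)/(1-w)\le s_0+h\). Each pair of \(M\) is then selected with probability \(q_0+(s-q_0)(1-w)=s_0\), so the two laws coincide. If \(\xi=\sqrt{(1-s_0)/p}\), take \(s=s_0\). Both laws are products, and the divergence is at most \([1+w^2/\{s_0(1-s_0)\}]^{p/2}-1\le\exp(c^2/\epsilon)-1\). This gives (i) in both cases.
\end{proof}

\begin{corollary}\label{cor:iff}
Let \(\Delta,q_0,\delta,s_0,h\) depend on \(p\), with \(\epsilon\) and \(B\) fixed. There is an estimator whose error is \(o_{\Pp}(p)\) uniformly over \(\Theta\) if and only if
\[
q_0\to0,\qquad h\to0,\qquad \min\bigl\{p\delta,\ \Delta\,q_0\,p^{\Delta/(\Delta+1)}\bigr\}\to0.
\]
\end{corollary}

\begin{proof}
The conditions are equivalent to \(\rho\to0\). If they hold, apply Theorem~\ref{thm:minimax}(a) with \(\alpha\to0\) so slowly that \(C(\alpha,\epsilon,B)\rho\to0\). Otherwise apply part (b) along a subsequence on which \(\rho\) is bounded away from zero.
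\end{proof}

The two entries of the minimum correspond to external calibration and to self-calibration. Combining the two sources cannot improve the order of the better one. When \(k^k\ge p\) we have \(\eta_k\ge1\) and \(\psi=\min\{1,p\delta\}\), so the degree bound is of no help and \(\delta=o(p^{-1})\) is necessary. At the scale \(\delta=q_0\asymp p^{-1}\), with \(h\to0\), consistency is equivalent to \(\eta_k\to0\). For \(\Delta\sim a\log p/\log\log p\), this holds if \(a<1\) and fails if \(a>1\).

\section{Hubs and dependence across periods}\label{sec:hubs}

Many economic networks have a few very well connected nodes, and estimates from overlapping windows tend to repeat their errors. Repeated errors bias \(\widetilde T\) even at the true marginal rates \citep[Proposition~2]{amed2026}. We now allow both features.

Retain \eqref{eq:model}, and let the vectors \((Y_{1e},Y_{2e})\) be independent across \(e\). Suppose that \(\Pp(Y_{1e}=Y_{2e}=1)\) has a common value \(q_{11}\) for \(e\notin E_1\cup E_2\) and a common value \(rs\) for \(e\in E_1\cap E_2\). On changing pairs it is unrestricted. Thus \(r\) is the probability that a persistent link was selected in the first period, given that it is selected in the second. Under independence across periods, \(r=s\).

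Let \(\widehat s\) and \(\widehat r\) be estimates of \(s\) and \(r\), which may depend on the data, and put \(U_e=(\widehat r-Y_{1e})Y_{2e}\). When \(\widehat r=r\), this score has mean zero on persistent links and mean close to \(rs\) on new links. Its unknown mean on persistent nonedges will be calibrated as in \eqref{eq:qhat}, using only nodes that do not appear to be hubs.

Assign each node to \(V_0\) or \(V_1\) by an independent fair coin. Let \(D_i\) count the links selected in the first period between \(i\) and \(V_0\). Let \(I\) consist of the \(\lceil|V_1|/2\rceil\) nodes of \(V_1\) with the smallest \(D_i\), with ties broken by label. For \(i\in I\), let \(\cN_i'\) be the set of the \(n'=|V_1|-1\) pairs joining \(i\) to the rest of \(V_1\). With \(k=\Delta+1\), define
\[
g_j(y)=\frac1{|I|}\sum_{i\in I}\sigma_j\bigl((U_e-y)_{e\in\cN_i'}\bigr),
\qquad
\widehat y=\max\{y:\ g_1(y)\ge0,\dots,g_k(y)\ge0\},
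\]
and set \(\widehat y=0\) if \(n'<k\). The estimator is
\[
T^\dagger=\frac{2(\sum_eU_e-m\widehat y)}{\widehat r\,\widehat s}+\frac{\widehat M_1-\widehat M_2}{\widehat s},
\]
where the sum runs over all \(m\) pairs. It uses no information about \(q\) or \(q_{11}\).

\begin{theorem}\label{thm:hubs}
Fix \(\Delta\ge1\) and \(\epsilon>0\). Suppose that \(L=O(p)\), \(s\ge\epsilon\), \(r\ge\epsilon\),
\[
\maxdeg(E_2\setminus E_1)\le\Delta,\qquad q=o\bigl(p^{-\Delta/(\Delta+1)}\bigr).
\]
Put \(\omega=1+\min\{pq,\maxdeg(G_1)\}\). If \(\widehat s-s=o_{\Pp}(1)\) and \(\widehat r-r=o_{\Pp}(1/\omega)\), then \(T^\dagger-T=o_{\Pp}(p)\).
\end{theorem}

\begin{proof}
Let \(\lambda=1+pq\). Then \(\omega\le\lambda\) and \(\lambda^k=o(p)\), so \(q\omega\le\lambda^2/p\to0\). Let \(b_i\) be the degree of \(i\) in \(G_1\), and put \(\beta_i=1+b_i/\omega\). Constants below do not depend on \(p\). We may assume that \(|V_1|\ge p/3\), since this has probability tending to one.

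We first show that
\begin{equation}\label{eq:screen}
|I|^{-1}\sum_{i\in I}\beta_i^{2k}=O_{\Pp}(1).
\end{equation}
If \(\maxdeg(G_1)\le pq\), then \(\beta_i\le2\). Otherwise \(\omega=\lambda\), and there is a constant \(K\) such that \(\widehat M_1\le Kp\omega\) with probability tending to one. At least \(p/6\) nodes \(l\in V_1\) have \(D_l\ge\max_{i\in I}D_i\), and \(\sum_{l\in V_1}D_l\le\widehat M_1\). On this event, therefore, \(D_i\le6K\omega\) for all \(i\in I\). For every node \(i\), the count \(D_i\) dominates a binomial variable with parameters \(b_i\) and \(s/2\). If \(b_i\ge24K\omega/\epsilon\), Chernoff's bound gives \(\Pp(D_i\le6K\omega)\le\exp(-\epsilon b_i/16)\). Hence \(\Ee\sum_{i\in V}\beta_i^{2k}\one\{D_i\le6K\omega\}=O(p)\), which proves \eqref{eq:screen}.

Next, for real \(z\), define
\[
y_z=(r+z/\omega)q-q_{11},\qquad X_e(z)=(r+z/\omega-Y_{1e})Y_{2e}-y_z.
\]
Fix \(z\in[-1,1]\), so that \(|y_z|\le3q\). On a changing pair, \(\Pp(Y_{1e}=Y_{2e}=1)\le q\). The mean of \(X_e(z)\) is therefore zero on persistent nonedges, \(sz/\omega+O(q)\) on persistent links, \(O(q)\) on lost links, and \(rs+sz/\omega+O(q)\) on new links. With \(\nu_e=rs\one\{e\in E_2\setminus E_1\}\), we obtain
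\begin{equation}\label{eq:moments}
|\Ee X_e(z)-\nu_e|\le C(|z|/\omega+q)\one\{e\in E_1\cup E_2\},
\qquad \Var X_e(z)\le4(q+A_{2e}).
\end{equation}
Node \(i\) has degree at most \(b_i+\Delta\) in \(E_1\cup E_2\). Sums over \(e\in\cN_i'\) thus satisfy
\begin{equation}\label{eq:rows}
\sum|\Ee X_e(z)-\nu_e|\le C(|z|+q\omega)\beta_i,\quad
\sum|\Ee X_e(z)|\le C\beta_i,\quad
\sum\Var X_e(z)\le C\lambda\beta_i.
\end{equation}

Let \(\phi_j(z)=|I|^{-1}\sum_{i\in I}\sigma_j(X(z)_{\cN_i'})\) for \(1\le j\le k\). Condition on the split and on the observations between \(V_0\) and \(V_1\). This fixes \(I\) and leaves the law of the observations within \(V_1\) unchanged. Let \(\bar\phi_j(z)\) be the conditional mean of \(\phi_j(z)\). By \eqref{eq:var}, \eqref{eq:rows} and \eqref{eq:screen}, the conditional variance is at most
\[
C\lambda^k|I|^{-2}\sum_{i\in I}\beta_i^{2k}=O_{\Pp}(\lambda^k/p)=o_{\Pp}(1).
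\]
Thus \(\phi_j(z)-\bar\phi_j(z)=o_{\Pp}(1)\). This difference is a polynomial in \(z\) of degree at most \(k\), so interpolation at \(k+1\) fixed points makes the convergence uniform on \([-1,1]\).

Put \(a_j=|I|^{-1}\sum_{i\in I}\sigma_j(\nu_{\cN_i'})\). Then \(a_j\ge0\), and \(a_k=0\) because no node gains \(k\) links. The mean value theorem gives
\(|\sigma_j(x)-\sigma_j(x')|\le\|x-x'\|_1\max(\|x\|_1,\|x'\|_1)^{j-1}\).
By \eqref{eq:rows} and \eqref{eq:screen}, it follows that \(|\bar\phi_j(z)-a_j|\le(|z|+q\omega)O_{\Pp}(1)\) uniformly on \([-1,1]\). Now substitute \(\widehat z=\omega(\widehat r-r)=o_{\Pp}(1)\), and write \(y^*=y_{\widehat z}\). Since \(X_e(\widehat z)=U_e-y^*\),
\begin{equation}\label{eq:g}
g_j(y^*)=a_j+o_{\Pp}(1),\qquad 1\le j\le k.
\end{equation}

Fix \(\tau>0\). Apply \eqref{eq:shift} with \(n'\) in place of \(n\) and \(u=\tau/n'\). Its coefficients are nonnegative and bounded, and \(g_0=1\), so \eqref{eq:g} gives \(g_j(y^*-\tau/n')\ge(\tau/j)^j-o_{\Pp}(1)\) for \(1\le j\le k\). Hence \(\widehat y\ge y^*-\tau/n'\) with probability tending to one. If \(\widehat y\ge y^*+\tau/n'\), expansion about \(\widehat y\) gives \(g_k(y^*)\ge(\tau/k)^k\). By \eqref{eq:g} and \(a_k=0\), this has probability tending to zero. Therefore \(m(\widehat y-y^*)=o_{\Pp}(p)\).

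Finally, by \eqref{eq:moments}, the sum of \(X_e(z)\) over all pairs has mean \(rs|E_2\setminus E_1|+O\{p(|z|+q)\}\) and variance \(O(p^2q+p)=o(p^2)\). It is affine in \(z\), so its deviation from its mean is \(o_{\Pp}(p)\) uniformly on \([-1,1]\). Substituting \(\widehat z\) gives
\[
\sum_eU_e-m\widehat y=rs|E_2\setminus E_1|+o_{\Pp}(p).
\]
Chebyshev's inequality also gives \(\widehat M_1-\widehat M_2=s(|E_1|-|E_2|)+o_{\Pp}(p)\). The result follows from \(T=2|E_2\setminus E_1|+|E_1|-|E_2|\).
\end{proof}

If \(q=O(p^{-1})\), or if \(G_1\) has bounded degrees, then \(\omega=O(1)\) and \(\widehat r\) only has to be consistent. If in addition \(s\to1\), then \(rs\ge2s-1\) forces \(r\to1\), and the choice \(\widehat s=\widehat r=1\) needs no external input at all. Exchanging the periods gives the same result under a bound on lost links. The condition on \(q\) cannot be weakened to \(q=O(p^{-\Delta/(\Delta+1)})\), since Corollary~\ref{cor:iff} rules this out already for bounded degrees, independent periods and known sensitivity. We do not claim that the rate required of \(\widehat r\) is necessary when \(\omega\to\infty\).

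\section{Numerical illustration}

The calculations in this section are evaluations of the formulas above and involve no simulation. For \(\Delta=1\) the calibration has a closed form. Let \(\bar x=\widehat M_1/m\), and let \(S^2\) be the variance of the observed first-period degrees, with divisor \(p\). Then \(f_1(\bar x)=0\) and \(f_2(\bar x)=p\{S^2-n\bar x(1-\bar x)\}/2\). By \eqref{eq:shift},
\[
\widehat q_2=\bar x-\sqrt{\frac{\{n\bar x(1-\bar x)-S^2\}_+}{n(n-1)}}.
\]
True links reveal themselves by making the degrees less dispersed than binomial noise would be. Take \(p=500\), with \(1250\) selected links and \(S^2=4.20\). The binomial benchmark for the variance is \(4.95\), and \(\widehat q_2=0.00828\). The correction then subtracts a baseline of about \(1033\) links from each estimated graph.

Table~\ref{tab:rates} shows how the possibilities change with the degree bound. With known \(q=p^{-1}\), the minimax error is of order \(p^{1/2}\). Self-calibration has a larger error, whose order approaches \(p\) as \(\Delta\) grows. By Theorem~\ref{thm:minimax}(b), no estimator avoids this loss. Validation data therefore remain valuable in networks of moderate size unless \(\Delta\) is small.

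\begin{table}[!htbp]
\centering
\small
\caption{Turnover estimation without calibration of the false-positive probability}
\label{tab:rates}
\begin{tabular}{cccc}
\toprule
\(\Delta\) & Consistency range for \(q_0\) & False links per node & Error at \(q_0=p^{-1}\)\\
\midrule
1 & \(o(p^{-1/2})\) & \(o(p^{1/2})\) & \(p^{3/4}\)\\
2 & \(o(p^{-2/3})\) & \(o(p^{1/3})\) & \(p^{5/6}\)\\
3 & \(o(p^{-3/4})\) & \(o(p^{1/4})\) & \(p^{7/8}\)\\
5 & \(o(p^{-5/6})\) & \(o(p^{1/6})\) & \(p^{11/12}\)\\
Unrestricted & \(o(p^{-1})\) & \(o(1)\) & \(p\)\\
\bottomrule
\end{tabular}
\begin{flushleft}
\footnotesize
Notes: Entries follow from Theorem~\ref{thm:minimax} and Corollary~\ref{cor:iff} with \(\delta=q_0\) and \(h=0\). The third column restates the second in terms of \(pq_0\). The last column is the order of the minimax error.
\end{flushleft}
\end{table}

\section{Conclusion}

We have determined the minimax error of two-snapshot turnover estimation in sparse networks as a function of the error rates, their calibration accuracy and the maximum degree. Without a degree restriction, calibration of the false-positive probability to \(o(p^{-1})\) is unavoidable. With a fixed bound \(\Delta\), the observed degrees provide that accuracy exactly when \(q=o(p^{-\Delta/(\Delta+1)})\). A bound on the links gained by each node is enough, and it also allows false positives to persist across periods at an unknown rate.

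In applications, knowledge of how much a single node can rewire can thus replace validation data on nonedges. The method reads the noise level from the shape of the degree distribution, so it depends on a common false-positive probability and on independence across pairs. We have not treated departures from these two assumptions.

\end{document}
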